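# Limits of Model Distillation for Pricing: How Deep Must the Student Tree Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Biggs, Sun and Ettl (2021) obtain interpretable prices by distilling a boosted demand model into one decision tree. We determine how deep that tree must be in the worst case, whichever algorithm builds it. Prices lie in $[0,1]$, and the number of features is unrestricted. The teacher applies a logistic link to a sum of $T$ trees of depth $D$, and its demand is nonincreasing in price for every item. Depth $TD$ reproduces the teacher's predictions exactly. We show that pricing with average regret $\varepsilon$ requires depth $(1+o(1))\,TD/(4e\varepsilon)$ and that this depth suffices, as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(D)$. The reason is an equivalence: for fixed $T$ and $q$, as $D\to\infty$, a student of depth $qTD$ has the same worst-case regret as a seller who runs $q$ noiseless price experiments. If each teacher tree is constrained to be nonincreasing in price, the required depth falls to $\Theta(\sqrt T\,D/\varepsilon)$, for $2^{-D/2}\le\varepsilon\le c/(\sqrt T\log^2(2T))$ with an absolute constant $c>0$.

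## 1 Introduction

A firm that has to audit or publish its prices needs a short list of pricing rules, while its best demand model is often a large ensemble of trees. Biggs et al. (2021) connect the two by distillation. The ensemble, called the teacher, predicts the probability of a sale at every price. A single tree, called the student, is then trained to maximize predicted revenue.

Their theory does not use the structure of the teacher. For $d$ features and revenue that is $L$-Lipschitz in the features, their Theorem 1 bounds the regret of some depth-$k$ student by $2^{1-k/d}L\sqrt d$ plus an estimation error. Halving this approximation term takes $d$ further levels. Their experiments use boosted teachers and find that shallow students do well. Does a teacher made of small trees always have a small student?

For prediction, stacking $T$ trees of depth $D$ gives an exact copy of depth $TD$. Pricing is different. The teacher receives the price as an input, so it can consult different features at different prices. The student has to output the price, so it may need all of those features.

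We make three contributions. They concern prices in $[0,1]$, logistic teachers whose demand is nonincreasing in price for every item, and the worst case over markets with any number of features.

1. **An equivalence with price experimentation.** Fix $T$ and $\alpha$, and let $D\to\infty$. The regret of the best student of depth $\alpha TD$ converges to the minimax regret of $\lfloor\alpha\rfloor$ noiseless price experiments (Theorem 1).
2. **Sharp constants.** If $k/(TD)\to\infty$ and $\log(k/(TD))=o(D)$, the best average regret is asymptotic to $TD/(4ek)$. The best bound valid for every item is four times larger (Theorem 2).
3. **A benefit of monotonicity constraints.** If each tree is nonincreasing in price, the average regret has order $\sqrt T D/k$, for $k/(TD)$ between constant multiples of $\log^2(2T)$ and $2^{D/2}$ (Theorem 3).

The lower bounds hold with a perfectly accurate teacher and unlimited computation. They also hold for every student with at most $2^k$ leaves, however unbalanced.

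## 2 Related literature

The closest work is Biggs et al. (2021), whose objective we study. Amram et al. (2022) and Subramanian et al. (2022) improve on greedy training by optimizing the policy tree globally. These papers address how to find a good tree. We ask how good the best tree can be.

The cost of merging an ensemble into one tree has been studied for classification. Vidal et al. (2020) show that the sum of the depths suffices and can be necessary. Komusiewicz et al. (2023) give exponential upper and lower bounds on size. Those results concern exact agreement with predicted labels. Our student has to optimize approximately over one input of the ensemble, which costs a further factor of order $1/\varepsilon$ in depth.

A separate literature studies pricing with limited information. Bergemann and Schlag (2008) find the minimax regret $1/e$ of a seller who has no data. Kleinberg and Leighton (2003) and Paes Leme et al. (2023) study learning from individual purchase decisions. Our lower bounds use a device familiar from that literature, a small bump hidden on an equal-revenue curve. Bahamou et al. (2024) study guarantees when demand is known at finitely many prices. We need the leading constant of the additive regret under adaptive, randomized experiments, and we derive it below.

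Several of our tools are borrowed. Replacing a variable by a parity is a standard way to turn depth bounds into size bounds (see Urquhart, 2011). Randomized search for the maximum of a Lipschitz function goes back to Sukharev (1971). The rate $\sqrt T/\varepsilon$ appears in distributed quantile estimation (Huang et al., 2011), where each of $T$ sites knows all of its own data and only communication is charged. We pay for every evaluation of a tree, and we also have a nonlinear link. Our sample allocation follows the multilevel principle of Giles (2008). It exploits the low variance of the mass between two nearby prices; see Dai et al. (2026) for pricing with such interval queries.

## 3 Methodology

### 3.1 Problem formulation

Prices lie in $[0,1]$. Let $\sigma(s)=1/(1+e^{-s})$. A *teacher of size $(T,D)$* is a function
$$\hat f(x,p)=\sigma\Big(\sum_{t=1}^T g_t(x,p)\Big),$$
where each $g_t$ is a real-valued binary tree of depth at most $D$, with splits of the form $x_j\le s$ or $p\le s$. A *market* consists of a teacher and items $x_1,\dots,x_n\in[0,1]^d$, with repetitions allowed. The regret of price $p$ for item $x$ is
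$$\operatorname{reg}(x,p)=\max_{p'}p'\hat f(x,p')-p\hat f(x,p).$$

Let $\mathcal T(k)$ be the class of axis-aligned trees of depth at most $k$ that split on features and have a price at each leaf. The training problem of Biggs et al. (2021) is equivalent to
$$\min_{\tau\in\mathcal T(k)}\ \frac1n\sum_{i=1}^n\operatorname{reg}(x_i,\tau(x_i)).\tag{1}$$

If the true demand is uniformly within $\mathcal K$ of $\hat f$, the true regret differs from $\operatorname{reg}$ by at most $2\mathcal K$. We therefore work with the teacher throughout. We also allow any finitely supported distribution of items, since empirical distributions approximate it arbitrarily well in total variation. We write $\log$ for the base-two logarithm.

### 3.2 Approximation guarantees and their limits

We consider two forms of monotonicity.

**Assumption 1.** For every item $x_i$, the function $\hat f(x_i,\cdot)$ is nonincreasing.

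**Assumption 2.** For every $t$ and every $x\in[0,1]^d$, the function $g_t(x,\cdot)$ is nonincreasing.

Assumption 2 implies Assumption 1. It is what a boosting package enforces when price is given a monotonicity constraint.

Let $\Delta(T,D,k)$ be the supremum of (1) over all $n$, all $d$, and all markets with a teacher of size $(T,D)$ that satisfy Assumption 1. Define $\Delta^{\max}$ in the same way, with the maximum over items in place of the average. Define $\Delta^{\mathrm{mon}}$ using the average and Assumption 2.

A *demand curve* is a nonincreasing, left-continuous function $F:[0,1]\to[0,1]$. Write $R(p)=pF(p)$ and $R^*=\max_pR(p)$. An *experiment* at price $p$ reveals $F(p)$ exactly. A $q$-experiment strategy runs at most $q$ experiments, adaptively and possibly at random, and then posts a price $P$. Let
$$\rho(q)=\sup_{\text{finitely supported priors on }F}\ \ \inf_{q\text{-experiment strategies}}\ \mathbb E\,[R^*-R(P)].$$

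**Theorem 1.** *For all integers $T,D\ge1$ and $q\ge0$, we have $\Delta(T,D,qTD)\le\rho(q)$. For every fixed $T\ge1$ and real $\alpha\ge0$,*
$$\lim_{D\to\infty}\Delta\big(T,D,\lfloor\alpha TD\rfloor\big)=\rho(\lfloor\alpha\rfloor).$$

In this limit, extra depth helps only when it pays for another complete evaluation of the teacher. In particular, a student of depth $0.99\,TD$ has the same limiting worst-case regret as a single uniform price.

**Theorem 2.** *As $q\to\infty$, $\rho(q)=(1+o(1))/(4eq)$. Along any sequence of triples $(T,D,k)$ with $k/(TD)\to\infty$ and $\log(k/(TD))=o(D)$,*
$$\Delta(T,D,k)=(1+o(1))\frac{TD}{4ek},\qquad \Delta^{\max}(T,D,k)=(1+o(1))\frac{TD}{ek}.$$
*For $T=1$, both formulas remain true under Assumption 2.*

For example, take a teacher that is one monotone tree with $S=2^D$ leaves. As $\varepsilon\to0$ with $\log(1/\varepsilon)=o(D)$, average regret $\varepsilon$ can require $S^{(1+o(1))/(4e\varepsilon)}$ pricing rules. Appendix A illustrates the mechanism on a small instance.

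**Theorem 3.** *There are absolute constants $c,C>0$ such that*
$$\Delta^{\mathrm{mon}}(T,D,k)\le C\,\frac{\sqrt T D}{k}\qquad\text{if }\ \frac{k}{TD}\ge C\log^2(2T),$$
$$\Delta^{\mathrm{mon}}(T,D,k)\ge c\,\frac{\sqrt T D}{k}\qquad\text{if }\ 1\le\frac{k}{TD}\le c\,2^{D/2}.$$

Where Theorems 2 and 3 both apply, constraining each tree saves a factor of order $\sqrt T$ over constraining only their sum at the items. The lower bounds in all three theorems remain valid when $\mathcal T(k)$ is enlarged to all trees with at most $2^k$ leaves. Appendices B–E contain the proofs.

### 3.3 Grafting algorithms for student trees

A *probe* returns $g_t(x,p)$ for a chosen tree $t$ and price $p$. One experiment on $\hat f(x,\cdot)$ costs $T$ probes.

**Lemma 1.** *A deterministic procedure that makes at most $N$ adaptive probes and then posts a price is a member of $\mathcal T(ND)$.*

*Proof.* At a fixed price, $g_t(\cdot,p)$ is a tree of depth at most $D$ in the features. Start with the tree of the first probe. Each of its leaves fixes the answer, and hence the next probe. Attach the tree of that probe to the leaf, and continue. ∎

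For a randomized procedure, some realization of the random choices has average regret no larger than its expectation. It therefore suffices to design procedures that use few probes.

**Algorithm 1** (experiments on a demand curve; integer parameter $q\ge2$). Set $q_1=\lceil q^{2/3}\rceil$ and $q_2=\lceil q^{1/6}\rceil$.

1. Test the multiples of $1/\lceil\sqrt q\rceil$ in $[0,1]$. Let $a$ be the larger of $q^{-2}$ and the best revenue seen. If $a=1$, go to step 5. Otherwise set $\Lambda=\ln(1/a)$ and $\omega=\Lambda/q$.
2. Draw $U$ uniformly from $[0,\omega)$. Test the log-prices $z_i=-U-i\omega$ for $i=0,\dots,q$.
3. Test $q_1$ independent uniform log-prices in $[-\Lambda-\omega,0]$.
4. For each of the $q_1$ points $z_i$ with the highest revenue, test the log-prices $z_i+j\omega/q_2$, $1\le j<q_2$, that are at most $0$.
5. Post the best price tested.

Under Assumption 2, we can compare nearby prices by probing only a sample of the trees. Fix an item, suppress $x$, and write $s(p)=\sum_tg_t(p)$.

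**Algorithm 2** (probes under Assumption 2). Let $H=\lceil\frac12\log T\rceil$, take an integer $q\ge(H+2)^2$, and set $M=q2^H$.

1. *Partition.* Divide the ladder $\{1/M,2/M,\dots,1\}$ into $q$ runs of $2^H$ consecutive prices. For each run, probe all trees at its first price $a$ and its last price $a'$. Call the run *flat* if $s(a)-s(a')\le1$. Call it *saturated* if $s(a')\ge\ln M$ or $s(a)\le-\ln M$. Halve every run that is neither, and repeat on the halves.

2. *Nominate.* A run that is saturated, or that has $s(a)=s(a')$, nominates $a'$. For any other run, set
$$\theta=s(a)-s(a')\in(0,1],\qquad \kappa=\sigma(s(a))-\sigma(s(a')),\qquad N=T\lceil q\kappa\rceil.$$
This run nominates the winner of a knockout tournament among its prices. Rounds are numbered backwards, so round $i$ has $2^{i+1}$ survivors and round $0$ is the final. Round $i$ proceeds as follows.

   - Draw $N_i=\lceil N2^{-i/2}\rceil$ fresh independent pairs $(t,u)$. Tree $t$ has probability $(g_t(a)-g_t(a'))/\theta$, and $u$ is uniform on $(g_t(a'),g_t(a))$.
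   - For each pair, find by binary search the survivors $p$ with $g_t(p)<u$. Let $\hat z(p)$ be the fraction of pairs for which this inequality holds.
   - Match the survivors in consecutive pairs. In each match, keep a price with the larger value of $p\,\sigma(s(a)-\theta\hat z(p))$.

3. *Select.* Probe all trees at every nominee, and post the best nominee.

## 4 Worst-case markets

Our hard markets divide the prices into intervals $I_1,\dots,I_m$. Each interval has its own block of binary features. A teacher tree spends $\lceil\log m\rceil$ levels locating the price, and then reads
$$b=D-\lceil\log m\rceil$$
features of the corresponding block. We choose the items so that a student learns little about a block until it has read a large part of it.

The *weight* of a binary string is its number of ones. Let $U_w$ be the uniform distribution on strings of length $\ell$ and weight $w$, and put $h=\lfloor\ell/2\rfloor$.

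**Lemma 2.** *Let $1\le r<\ell$ and $0\le w\le\ell$. The laws of the first $r$ coordinates under $U_h$ and $U_w$ are within total variation distance*
$$2|w-h|\sqrt{\frac{\ell}{r(\ell-r)}}.$$

The *hidden-block distribution* with parameters $(m,\ell,\beta,\gamma)$ is defined as follows. Each of the $m$ blocks has $\ell$ *letters*, and each letter is the parity of its own $\beta$ binary features. Draw $J$ uniformly from $\{1,\dots,m\}$. Given $J$, the blocks are independent. Block $J$ is uniform among assignments whose letters have weight $h+\gamma$. Every other block is uniform among assignments whose letters have weight $h$.

**Lemma 3.** *Let $0\le r<\ell$, and let $\delta$ be the total variation distance between the first $r$ coordinates of $U_h$ and of $U_{h+\gamma}$. Suppose that $W=(r+1)\beta-\log(2\sqrt\ell)$ is positive. Under the hidden-block distribution, a tree with at most $2^k$ leaves guesses $J$ with probability at most*
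$$\delta+\frac{1+k/W}{m}.$$

For Theorems 2 and 3, we give all intervals the same best revenue except $I_J$, where it is slightly higher. A student's price is then a guess of $J$.

## 5 Conclusion

For boosted teachers with nonincreasing demand, the worst-case depth of a pricing tree is governed by the cost of searching over prices. In the ranges stated above, we found the leading constant of this cost and showed that monotonicity constraints on the individual trees replace $T$ by $\sqrt T$.

The upper bounds apply to grafted trees, and hence to the optimum of (1). We make no claim about greedy training. The hard markets have many items and correlated features, and those of Theorems 2 and 3 have nearly equal-revenue demand. Independent features or log-concave demand may permit smaller students. We also leave open the order of $\Delta^{\mathrm{mon}}$ for $1\le k/(TD)<C\log^2(2T)$.

---

# Supplementary Material

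## A A toy example

Take four price intervals with right endpoints $0.4$, $0.6$, $0.8$ and $1$. Let $y_1,\dots,y_4$ be the parities of four disjoint groups of $b$ binary features. On interval $j$, demand depends only on $y_j$:

| Right endpoint | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|
| Demand if $y_j=0$ | 0.75 | 0.50 | 0.375 | 0.30 |
| Demand if $y_j=1$ | 0.90 | 0.60 | 0.45 | 0.36 |

This teacher is one tree of depth $b+2$, and it is nonincreasing in price for every feature vector. The best revenue on interval $j$ is $0.30+0.06\,y_j$.

Let the items be all feature vectors with exactly one $y_j$ equal to $1$. Answer the student's tests so that the first two parities it completes are $0$. Two candidate intervals then remain until it completes a third parity. Zero regret therefore requires depth at least $3b$.

## B Proofs of Lemmas 2 and 3

Write $B_\ell=\binom{\ell}{\lfloor\ell/2\rfloor}$. We use the standard bounds $2^\ell/(2\sqrt\ell)\le B_\ell\le2^\ell/\sqrt\ell$ for $\ell\ge1$.

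**Proof of Lemma 2.** Under either law, the prefix is uniform given its weight $i$. The probabilities of weight $i$ are $a_i/B_\ell$ and $a_i'/\binom\ell w$, where
$$a_i=\binom ri\binom{\ell-r}{h-i},\qquad a_i'=\binom ri\binom{\ell-r}{w-i}.$$
Since $\binom\ell w\le B_\ell$, the distance is at most
$$\frac1{B_\ell}\sum_i(a_i-a_i')_+\le\frac{B_r}{B_\ell}\sum_{i\in\mathbb Z}\left[\binom{\ell-r}{h-i}-\binom{\ell-r}{w-i}\right]_+.$$
If $|w-h|=1$, the last sum equals $B_{\ell-r}$, because binomial coefficients are unimodal. In general it is at most $|w-h|B_{\ell-r}$, by telescoping. The bounds on $B_r$, $B_{\ell-r}$ and $B_\ell$ finish the proof. ∎

**Proof of Lemma 3.** The features are binary, so we may assume that every split reads a feature not yet read on its path. Say that a letter is *opened* when its last unread feature is read. Say that a block is *heavy* at a leaf if more than $r$ of its letters have been opened.

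Given the block weights $w_j$, we can generate the answers as follows. Draw an independent string from $U_{w_j}$ for each block $j$. Answer each read that does not open a letter with a fresh fair bit. Answer the read that opens a letter of block $j$ for the $i$-th time so that the letter equals entry $i$ of string $j$. This produces the correct law. Indeed, the letters of a block are exchangeable, and any proper subset of a letter's features is uniform given all the letters.

Let $E_j$ be the event that block $j$ is heavy or that the tree guesses $j$. The tree decides to open an $(r+1)$-st letter before seeing its value. Hence $E_j$ depends on string $j$ only through its first $r$ entries. Let $\mathbb P_0$ be the law under which every block has weight $h$. Then
$$\mathbb P(\text{guess}=j\mid J=j)\le\mathbb P_0(E_j)+\delta.$$
Let $V$ be the number of heavy blocks. Averaging over $j$ bounds the success probability by $\delta+(1+\mathbb E_0V)/m$.

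Under $\mathbb P_0$ the blocks are independent, and each is uniform on a set of density $B_\ell/2^\ell\ge1/(2\sqrt\ell)$. A leaf fixes at least $(r+1)\beta$ features in each of its heavy blocks. A leaf with $V$ heavy blocks therefore has probability at most $2^{-VW}$. It follows that $W\,\mathbb E_0V$ is at most the entropy of the leaf reached, which is at most $k$. ∎

## C Proof of Theorem 1

**Upper bound.** A market induces a finitely supported prior on demand curves. For this prior, there are deterministic $q$-experiment strategies whose regret is at most $\rho(q)$ plus an arbitrarily small amount. By Lemma 1, each is a tree of depth at most $qTD$. Hence $\Delta(T,D,qTD)\le\rho(q)$. Taking $q=\lfloor\alpha\rfloor$ gives one direction of the limit.

**Lower bound.** Put $q=\lfloor\alpha\rfloor$ and $k=\lfloor\alpha TD\rfloor$. Fix a finitely supported prior and an integer $m\ge2$.

*Rounding the curves.* Let $I_1=[0,1/m]$, and let $I_j=((j-1)/m,j/m]$ for $j\ge2$. For $y\in[0,1]$, let $\bar y$ be the nearest point of $[1/m,1-1/m]$, and set $Q(y)=\lfloor m\,\sigma^{-1}(\bar y)\rfloor$. The function $Q$ is bounded and nondecreasing, and $|\sigma(Q(y)/m)-y|\le2/m$. Define
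$$\tilde F(p)=\sigma\big(Q(F(j/m))/m\big)\qquad\text{for }p\in I_j.$$

Rounding an optimal price for $F$ down to a multiple of $1/m$ shows that $\max_pp\tilde F(p)\ge R^*-3/m$. Also, $p\tilde F(p)\le R(j/m)+2/m$ for $p\in I_j$. Therefore, for $p\in I_j$,
$$\text{regret of }j/m\text{ under }F\ \le\ \text{regret of }p\text{ under }\tilde F+5/m.\tag{2}$$

*The market.* Let $D$ be large, and use $m$ blocks of $\ell=Tb$ binary features. Draw $F$ from the prior. Given $F$, draw the blocks independently, block $j$ from $U_{w_j}$ with $w_j=h+Q(F(j/m))$.

For $p\in I_j$, tree $t$ reads the $t$-th group of $b$ features of block $j$. If this group has weight $v$, the tree outputs $(v-h/T)/m$. The outputs sum to $(w_j-h)/m$. The teacher's curve is therefore $\tilde F$, and Assumption 1 holds.

*A student rarely reads more than $q$ blocks.* Take any student with at most $2^k$ leaves. Set $r=\ell-\lceil\sqrt\ell\rceil$, and call a block heavy if more than $r$ of its features are read. Since $|w_j-h|$ is bounded independently of $D$, we have $\binom\ell{w_j}\ge2^\ell/(3\sqrt\ell)$ for large $D$. Given $F$, the probability of reaching a leaf with at least $q+1$ heavy blocks is then at most
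$$2^k\big(3\sqrt\ell\,2^{-r}\big)^{q+1}.\tag{3}$$
This tends to zero, because $r/(TD)\to1$ and $q+1>\alpha$.

*Simulating the student by experiments.* As in the proof of Lemma 3, successive reads in block $j$ may be answered by successive entries of a string drawn from $U_{w_j}$. Our strategy instead draws the first $r$ entries from the prefix law of $U_h$. This requires no knowledge of $F$.

When the student asks for entry $r+1$, the strategy experiments at price $j/m$ and learns $w_j$. It completes the string according to $U_{w_j}$ conditioned on the prefix, or arbitrarily if the prefix is impossible. If the student posts a price in $I_j$, the strategy posts $j/m$. If a $(q+1)$-st experiment would be needed, it stops and posts any price.

For the analysis, imagine that every string is completed in this way. By Lemma 2, given $F$, their joint law is within total variation distance $O(\ell^{-1/4})$ of the true one, where the constant depends only on $m$. Together with (2) and (3), this shows that the strategy's regret is at most the student's regret plus $5/m+o(1)$, uniformly over students.

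Thus $\liminf_D\Delta(T,D,k)$ is at least the optimal $q$-experiment regret for the prior, minus $5/m$. Let $m\to\infty$ and take the supremum over priors. ∎

## D Proof of Theorem 2

**Upper bounds.** Algorithm 1 uses $q+O(q^{5/6})$ experiments. Fix a demand curve. All $o(1)$ terms in this part are uniform over curves.

If $R^*\le q^{-2}$ or $a=1$, the regret is at most $q^{-2}$. Otherwise $a\le R^*\le a+q^{-1/2}$. An optimal price is at least $R^*$, so its logarithm $z^*$ lies in $[-\Lambda,0]$. Moreover,
$$R^*\omega\le\frac{a\ln(1/a)+2q^{-1/2}\ln q}{q}\le\frac{1+o(1)}{eq}.\tag{4}$$

Write $G(z)=R(e^z)$. Since demand is nonincreasing,
$$G(z^*-v)\ge R^*e^{-v}\ge R^*(1-v)\qquad(v\ge0).\tag{5}$$
Let $u$ be the distance from $z^*$ to the nearest grid point $z_i\le z^*$. It is uniform on $[0,\omega)$. By (5), the regret is at most $R^*\omega$ for every realization of the random choices.

To bound the expectation, let $Z$ be uniform on $[-\Lambda-\omega,0]$. Choose a quantile $y\le R^*$ such that
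$$\mathbb P(G(Z)>y)\le q^{-1/2}\le\mathbb P(G(Z)\ge y).$$
Consider two events.

- Step 3 finds revenue at least $y$. This fails with probability at most $\exp(-q^{1/6})$.
- At most $q_1$ grid points have $G(z_i)>y$. The expected number of such points is at most $(q+1)q^{-1/2}$. By Markov's inequality, this fails with probability at most $2q^{-1/6}$.

Suppose both events hold, and put $\zeta=1-y/R^*$. The regret is at most $R^*\zeta$. If in addition $u<\zeta$, then (5) gives $G(z^*-u)>y$, so step 4 refines the grid point $z^*-u$. Some tested log-price then lies in $[z^*-\omega/q_2,z^*]$, and the regret is at most $R^*\omega/q_2$.

The number $\zeta$ is not random. The expected regret is therefore at most
$$R^*\zeta\,(1-\zeta/\omega)_++o(1)\,R^*\omega\le\big(\tfrac14+o(1)\big)R^*\omega.$$
By (4), $\rho(q)\le(1+o(1))/(4eq)$. Now apply Lemma 1 with the largest parameter $q$ that fits within depth $k$, which is $(1-o(1))k/(TD)$. The bound in expectation gives the upper bound on $\Delta$. The bound for every realization gives the upper bound on $\Delta^{\max}$.

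**Lower bounds.** Put $\alpha=k/(TD)$. We will choose $m$ of order $\alpha$, so that $D\to\infty$ and $b=(1-o(1))D$. Let $p_j=e^{j/m-1}$, let $I_1=[0,p_1]$, and let $I_j=(p_{j-1},p_j]$ for $j\ge2$.

Use the hidden-block distribution with $\ell=Tb$ and $\beta=\gamma=1$. On $I_j$, let the sum of the trees be the affine function of the weight of block $j$ for which demand equals
$$e^{-(j+1)/m}\ \text{ at weight }h,\qquad e^{-j/m}\ \text{ at weight }h+1.$$
An affine function of $Tb$ features is a sum of $T$ functions of $b$ features each, so this is a teacher of size $(T,D)$. The higher value on $I_j$ equals the lower value on $I_{j-1}$, so Assumption 1 holds.

Price $p_J$ earns $e^{-1}$, and every price outside $I_J$ earns at most $e^{-1-1/m}$. A wrong guess of $J$ therefore costs at least
$$\frac{1-e^{-1/m}}{e}=\frac{1-o(1)}{em}.$$

Take $r=\ell-\lceil\sqrt\ell\rceil$. Lemma 2 gives $\delta=o(1)$, and $W=(1-o(1))TD$. By Lemma 3, a student with at most $2^k$ leaves posts a price in $I_J$ with probability at most $\alpha/m+o(1)$.

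With $m=\lceil2\alpha\rceil$, its average regret is at least $(1-o(1))/(4e\alpha)$. With $m=\lceil(1+\eta)\alpha\rceil$ for a fixed $\eta>0$, its success probability is eventually less than one. Some item then has regret at least $(1-o(1))/(e(1+\eta)\alpha)$. Letting $\eta\to0$ gives the lower bound on $\Delta^{\max}$.

The lower bound on $\rho(q)$ follows from $\rho(q)\ge\Delta(1,D,qD)$ with $D=q$.

Finally, for $T=1$, use $\ell=\gamma=1$, $\beta=b$ and $r=0$ instead. Then $\delta=0$ and $W=b-1$, so the same calculation applies. The teacher now takes only the two displayed values on each interval, at every feature vector. Hence Assumption 2 holds. ∎

## E Proof of Theorem 3

### E.1 Upper bound

We show that Algorithm 2 always makes $O(qT)$ probes, and that its expected regret for every item is $O(1/(q\sqrt T))$. All constants are absolute. The theorem then follows from Lemma 1, with $q$ a sufficiently small constant multiple of $k/(TD)$. The hypothesis on $k$ ensures that $q\ge(H+2)^2$.

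**Number of probes.** A run with one price is flat, so step 1 has at most $H$ generations of halving. Consider the runs halved in one generation. Their score ranges $[s(a'),s(a)]$ have disjoint interiors, have length greater than one, and meet $(-\ln M,\ln M)$. There are at most $2\ln M+2$ such runs. Since $H\le\sqrt q$ and $\ln M\le\ln q+H$, the number of runs ever examined is at most
$$q+2H(2\ln M+2)=O(q).$$
Steps 1 and 3 therefore cost $O(qT)$ probes.

In round $i$ of a tournament, each binary search takes at most $i+2$ probes. We have $i<H$, so $2^i\le\sqrt T$. Also $N\ge T$, and hence $N_i\le2N2^{-i/2}$. A tournament thus costs $\sum_i(i+2)N_i=O(N)$ probes. The values $\kappa$ of the final runs sum to at most one, so their values $N$ sum to $O(qT)$.

**One match.** Condition on the earlier rounds, and consider a match in round $i$ between prices $p<p'$. They lie in a common group of at most $2^{H-i}$ consecutive ladder prices. Therefore
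$$p'-p\le w:=2^{-i}/q.$$

Define $\phi(z)=\sigma(s(a)-\theta z)$ for $z\in[0,1]$. Since $|\sigma''|\le\sigma'$ and $\theta\le1$, we have $|\phi''|\le|\phi'|$. Also $\int_0^1(-\phi')=\kappa$. It follows that
$$\kappa/e\le-\phi'\le e\kappa,\qquad|\phi''|\le e\kappa.\tag{6}$$

A sampled pair satisfies $g_t(p)<u$ with probability $z=(s(a)-s(p))/\theta$. Define $z'$ likewise for $p'$, and put $y=z'-z$. Let $\hat z$, $\hat z'$ and $\hat y=\hat z'-\hat z$ be the empirical versions. By Assumption 2, the event for $p$ is contained in the event for $p'$. Hence $N_i\hat y$ is binomial with success probability $y$. With $\xi=\max\{|\hat z-z|,|\hat z'-z'|\}$, we obtain
$$\mathbb E(\hat y-y)^2\le\frac y{N_i},\qquad\mathbb E\,\xi^2\le\frac1{2N_i}.\tag{7}$$

Put $\psi=-\int_0^1\phi'((1-v)z+vz')\,dv$. The revenue difference between the two prices is
$$\Gamma=p\phi(z)-p'\phi(z')=py\psi-(p'-p)\phi(z').\tag{8}$$
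Define $\hat\psi$ and $\hat\Gamma$ by substituting $\hat z$ and $\hat z'$. The sign of $\hat\Gamma$ decides the match.

By (6), $\hat\psi\le e\kappa$ and $|\hat\psi-\psi|\le e\kappa\xi$. Thus
$$|\hat\Gamma-\Gamma|\le e\kappa\big(p|\hat y-y|+py\,\xi+w\,\xi\big).$$
Equations (6) and (8) also give $p\kappa y\le e(|\Gamma|+w)$. Using (7) and $p,\kappa,y,w\le1$, we conclude that
$$\mathbb E(\hat\Gamma-\Gamma)^2\le C_1\frac{\kappa\,(p\kappa y+w)}{N_i}\le C_2\frac{\kappa\,(|\Gamma|+w)}{N_i}.$$

The *loss* of the match is the larger of the two revenues minus the winner's revenue. It is at most $|\Gamma|$, and it is zero unless $|\hat\Gamma-\Gamma|\ge|\Gamma|$. For $\Gamma\ne0$, Markov's inequality bounds the expected loss by
$$\min\left\{|\Gamma|,\ \frac{C_2\kappa w}{N_i|\Gamma|}+\frac{C_2\kappa}{N_i}\right\}\le\sqrt{\frac{C_2\kappa w}{N_i}}+\frac{C_2\kappa}{N_i}.$$
Since $N_i\ge Tq\kappa2^{-i/2}$, the expected loss is
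$$O\left(\frac{2^{-i/4}}{q\sqrt T}+\frac{2^{i/2}}{qT}\right).\tag{9}$$

**Total regret.** The best ladder price has regret at most $1/M\le1/(q\sqrt T)$. Consider the final run that contains it.

If the score is constant on this run, its nominee is optimal within the run. If the run is saturated, demand on it is either everywhere at least $1-1/M$ or everywhere at most $1/M$. In both cases the nominee loses at most a further $1/M$.

Otherwise, follow the path in the tournament bracket from the best ladder price to the final. The revenue of the survivor on this path falls in each round by at most the loss of one match. Summing (9) over $i<H$ bounds the expected total fall by
$$O\left(\frac1{q\sqrt T}+\frac{T^{1/4}}{qT}\right)=O\left(\frac1{q\sqrt T}\right).$$
Step 3 compares the nominees exactly, so the posted price is at least as good as this run's nominee. ∎

### E.2 Lower bound

Choose the parameters as follows.

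- If $T\ge400$, take $\ell=T$, $\gamma=\lfloor\sqrt T/20\rfloor$ and $r=\lfloor T/2\rfloor$. Then $r(\ell-r)\ge T^2/5$, and Lemma 2 gives $\delta\le\sqrt5/10<1/4$.
- If $T<400$, take $\ell=\gamma=1$ and $r=0$. Then $\delta=0$.

In both cases, $\ell\ge T/400$, $r+1\ge\ell/2$ and $\gamma/\ell\ge1/(40\sqrt T)$.

Set $m=\lceil32k/(\ell D)\rceil$. Since $k\ge TD$, we have $m\ge32$ and $m=O(k/(TD))$. If $c$ is small enough, the hypothesis $k/(TD)\le c\,2^{D/2}$ gives $\lceil\log m\rceil\le D/2$. Thus $b\ge D/2$ and $D\ge10$.

Use the hidden-block distribution with $\beta=b$. Then
$$W\ge\ell D/4-\ell\ge\ell D/8.$$
By Lemma 3, a student with at most $2^k$ leaves guesses $J$ with probability at most $\frac14+\frac1{32}+\frac14<\frac35$.

It remains to build the teacher. For $0\le j\le m$, put
$$p_j=\frac{1+j/m}2,\qquad s_j=-\ln\Big(1+\frac{2j}m\Big),\qquad\lambda=\frac1{2m}.$$
Then $p_j\sigma(s_j)=1/4$, and $s_{j-1}-s_j\ge2/(m+2j)\ge\lambda$ for $j\ge1$. Let $I_1=[0,p_1]$, and let $I_j=(p_{j-1},p_j]$ for $j\ge2$.

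Let $y_{t,j}\in\{0,1\}$ be letter $t$ of block $j$. For $t\le\ell$, define
$$g_t(x,p)=\frac{s_j+\lambda\,(y_{t,j}-h/\ell)}{\ell}\qquad\text{for }p\in I_j,$$
and let any remaining trees be zero. Each tree has depth at most $D$. Because $s_{j-1}-s_j\ge\lambda$, each tree is nonincreasing in price whatever the letters are. Hence Assumption 2 holds.

For $j\ne J$, the trees sum to $s_j$ on $I_j$, so the revenue there is at most $1/4$. On $I_J$ they sum to $s_J+\lambda\gamma/\ell$. Both this number and $s_J$ lie in $[-\ln3,0]$, where $\sigma'\ge3/16$. Since $p_J\ge1/2$, price $p_J$ earns at least
$$\frac14+\frac3{32}\cdot\frac{\lambda\gamma}{\ell}.$$
The student misses $I_J$ with probability at least $2/5$. Its average regret is therefore at least
$$\frac25\cdot\frac3{32}\cdot\frac1{2m}\cdot\frac1{40\sqrt T}\ \ge\ c\,\frac{\sqrt T D}{k},$$
for a sufficiently small absolute constant $c$. ∎
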